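# A Short Proof of the Error Bounds for Offline Model-Based Learning with Action Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper gives a short proof of the value function error bounds of Li, Gangwani and Ying for model-based offline reinforcement learning with misrecorded actions. The proof never estimates the distance between the learned and the true model. It controls one number per state-action pair, the error of a Bellman backup at the learned value function, using Hoeffding's inequality and a sign argument. The resulting bounds imply the original ones, constants included, for both infinite and finite horizons. They no longer depend on the number of possible next states.

**Keywords** Offline reinforcement learning · Action noise · Bellman residual

## 1 Introduction

A model-based offline method fits a Markov decision process (MDP) to recorded transitions and returns an optimal policy $\hat\pi$ of the fitted model, together with its value $\hat v$ in that model. Under *action noise*, some transitions are filed under the wrong action, so the fitted model is biased however large the dataset is.

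Li, Gangwani and Ying [10] bounded the resulting errors. Let $\gamma$ be the discount factor, $c_\pi$ the smallest action probability of the behavior policy, and $c_\eta$ the largest misrecording probability. Put

$$
L:=\frac1{1-\gamma},\qquad \epsilon:=\frac{c_\eta}{c_\pi(1-c_\eta)}.
$$

Suppose that each recorded state-action pair has at least $N_{\rm spl}$ samples and at most $N_{\rm nb}$ possible next states. For $0<\delta<1$, let

$$
B:=L^2\epsilon+L\sqrt{\frac{\log(4|S||A|/\delta)}{2N_{\rm spl}}}
+\gamma L^2\sqrt{\frac{N_{\rm nb}\log2+\log(2|S||A|/\delta)}{2N_{\rm spl}}}. \tag{1}
$$

Their main theorem [10, Theorem 6] states that $\|v^{\pi^\star}-\hat v\|_\infty\le B$ with probability at least $1-\delta$, and that $\|v^{\pi^\star}-v^{\hat\pi}\|_\infty\le 2B$ with probability at least $1-2\delta$. Here $v^\pi$ is the true value of a policy $\pi$, and $\pi^\star$ is optimal. We prove both inequalities on one event of probability at least $1-\delta$, with $B$ replaced by the smaller number

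$$
L^2\left(\epsilon+\sqrt{\frac{\log(2|S||A|/\delta)}{2N_{\rm spl}}}\right).
$$

### 1.1 Related Works

The proof in [10] follows the pattern of the simulation lemma of Kearns and Singh [8]: show that two models are close, then deduce that their values are close. We know of no other published proof of the theorem. The shortest one we can assemble from the literature keeps the model error estimates of [10] and inserts the proof of the simulation lemma from Jiang's notes [7], reproduced in [11, Appendix A]. The recent work of Bian, Zhou and Cui [4] on misrecorded actions concerns a different problem, off-policy evaluation.

It is well known that an approximate model only needs to be accurate at its own value function; see [2, 5]. The difficulty is that $\hat v$ depends on the data. Testing the model at the fixed vector $v^{\pi^\star}$ avoids this and bounds $v^{\pi^\star}-\hat v$ [3], but the usual passage from a value estimate to its greedy policy then loses a factor $L$ [13].

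For correctly recorded actions, Agarwal, Kakade and Yang [1] handle the dependence with a grid of absorbing MDPs. Zurek and Chen [14] replace the grid by two endpoints, using the monotonicity of a scalar Bellman residual. Their work is the closest to our Lemma 6, and the idea that monotonicity reduces the decoupling to two test vectors is due to them. We obtain the two vectors directly, by overwriting one row of the fitted model with the true row and a shifted reward. This needs no family of absorbing MDPs, and the shift also accounts for the action noise. For a finite horizon we use the familiar independence between time steps, as in [9].

### 1.2 Comparison and Contributions

A proof through model errors needs four estimates: a noise bound and a sampling bound, for the rewards and for the transitions. The sampling bound for the transitions is an $\ell_1$ concentration inequality, obtained by duality and a union bound over $2^{N_{\rm nb}}$ sign vectors. The four estimates are then converted to value errors by Hölder's inequality, centering and a recursion. Our proof differs as follows.

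- Each sample is treated as one scalar in $[0,L]$, its reward plus the discounted value of its next state. One bias estimate and one scalar concentration bound replace the four estimates.
- The $\ell_1$ concentration inequality and the simulation lemma are not needed. The one added step is a short sign argument, which uses the same comparison principle as the final value bound.
- Theorems 2, 4, 6 and 8 of [10] all follow, and $N_{\rm nb}$ disappears from the last two.

We quote only the basic facts of dynamic programming and Hoeffding's inequality.

### 1.3 Contents

Section 2 reduces value errors to backup errors. Section 3 bounds the backup error caused by action noise, and Sect. 4 adds sampling. The main result is Theorem 7, whose whole proof consists of (2) and Lemmas 1, 3 and 6. Section 5 discusses the scope of the argument.

## 2 Preliminaries

The state space $S$ and the action space $A$ are finite. Inequalities between vectors, and the addition of a scalar to a vector, are entrywise. An accent on $Q$ or $T$ indicates the model from which it is formed.

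### 2.1 Infinite-Horizon

The true MDP is $(S,A,P,r,\gamma)$, with $r_{sa}\in[0,1]$ and $0<\gamma<1$. For $x\in\mathbb R^S$, define the backup and the Bellman operators by

$$
Q_{sa}(x):=r_{sa}+\gamma P_{sa\cdot}x,\qquad
(Tx)_s:=\max_aQ_{sa}(x),\qquad
(T^\pi x)_s:=\sum_a\pi_{sa}Q_{sa}(x).
$$

For arbitrary real rewards, the iterates of $T$ and $T^\pi$ converge from any starting point to their fixed points $v^{\pi^\star}$ and $v^\pi$ [12, Chapter 6]. Values are nonnegative when the rewards are, and are at most $L$ when the rewards are at most $1$.

If $F$ is any such operator, $f$ is its fixed point and $c\in\mathbb R$, we have the comparison principle

$$
Fx\le x+c\ \Longrightarrow\ f\le x+Lc,\qquad\quad
Fx\ge x+c\ \Longrightarrow\ f\ge x+Lc. \tag{2}
$$

Indeed, $F$ is monotone and $F(x+c)=Fx+\gamma c$, so the first hypothesis gives $F^kx\le x+(1+\dots+\gamma^{k-1})c$ for all $k$. The second case is symmetric.

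**Lemma 1** *Let $\tilde\pi$ be an optimal policy of a second model $(\tilde P,\tilde r)$, with value $\tilde v$ in that model. If $|\tilde Q_{sa}(\tilde v)-Q_{sa}(\tilde v)|\le b$ for all $s,a$, then*

$$
\|v^{\pi^\star}-\tilde v\|_\infty\le Lb,\qquad \|v^{\pi^\star}-v^{\tilde\pi}\|_\infty\le 2Lb .
$$

**Proof** The number $\tilde v_s$ is both the maximum and the $\tilde\pi$-average of $\tilde Q_{sa}(\tilde v)$ over $a$. Hence $T\tilde v$ and $T^{\tilde\pi}\tilde v$ are both within $b$ of $\tilde v$. By (2), $v^{\pi^\star}$ and $v^{\tilde\pi}$ are both within $Lb$ of $\tilde v$. □

### 2.2 Finite-Horizon

The true MDP now has transitions $P_h$ and rewards $r_{hsa}\in[0,1]$ for $0\le h<H$, and terminal values $r_H\in[0,1]^S$. The backup is $Q_{hsa}(x):=r_{hsa}+P_{hsa\cdot}x$. Values at step $h$ lie in $[0,L_h]$, where $L_h:=H-h+1$.

**Lemma 2** *Let $\tilde\pi$ be an optimal policy of a second model, with value $\tilde v$ in that model. Suppose that $\|\tilde r_H-r_H\|_\infty\le b_H$, and that $|\tilde Q_{tsa}(\tilde v_{t+1})-Q_{tsa}(\tilde v_{t+1})|\le b_t$ for all $t<H$ and all $s,a$. Then*

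$$
\|v_h^{\pi^\star}-\tilde v_h\|_\infty\le\sum_{t=h}^Hb_t,\qquad
\|v_h^{\pi^\star}-v_h^{\tilde\pi}\|_\infty\le2\sum_{t=h}^Hb_t .
$$

**Proof** Let $u$ be $v^{\pi^\star}$ or $v^{\tilde\pi}$. Then $u_{ts}$ and $\tilde v_{ts}$ arise from $Q_{tsa}(u_{t+1})$ and $\tilde Q_{tsa}(\tilde v_{t+1})$ by the same operation over $a$: the maximum in the first case, and the $\tilde\pi$-average in the second. Thus $\|u_t-\tilde v_t\|_\infty\le b_t+\|u_{t+1}-\tilde v_{t+1}\|_\infty$. Summing over $t$ shows that both choices of $u_h$ are within $\sum_{t=h}^Hb_t$ of $\tilde v_h$. □

## 3 Infinite-Sample Analysis

### 3.1 Infinite-Horizon

Let $\bar\pi$ be the behavior policy, and let $\eta_{sja}$ be the probability that action $j$, taken at $s$, is recorded as $a$. As in [10], assume that

$$
c_\pi:=\min_{s,a}\bar\pi_{sa}>0,\qquad c_\eta:=\max_{s,j}\sum_{a\ne j}\eta_{sja}<1 .
$$

A *sample with label $(s,a)$* has a hidden true action $J$, with $\mathbb P(J=j)$ proportional to $\bar\pi_{sj}\eta_{sja}$. Given $J$, it shows a reward $R\in[0,1]$ with mean $r_{sJ}$ and a next state $s'\sim P_{sJ\cdot}$.

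The polluted model of [10, Eqs. (2), (3)] takes $\check r_{sa}$ to be the mean of $R$ and $\check P_{sa\cdot}$ to be the law of $s'$. Let $\check\pi$ be an optimal policy of this model and $\check v$ its value there.

**Lemma 3** *For all $s,a$ and all $x\in[0,L]^S$, we have $|\check Q_{sa}(x)-Q_{sa}(x)|\le L\epsilon$.*

**Proof** We have $\check Q_{sa}(x)=\mathbb E\,Q_{sJ}(x)$, and every $Q_{sj}(x)$ lies in $[0,1+\gamma L]=[0,L]$. The difference is therefore at most $L\,\mathbb P(J\ne a)$ in absolute value. As in [10], the bounds $\eta_{sja}\le c_\eta$ for $j\ne a$ and $\eta_{saa}\ge1-c_\eta$ give

$$
\mathbb P(J\ne a)\le\frac{\sum_{j\ne a}\bar\pi_{sj}\eta_{sja}}{\bar\pi_{sa}\eta_{saa}}\le\frac{c_\eta}{c_\pi(1-c_\eta)}=\epsilon. \qquad\square
$$

**Theorem 4** ([10, Theorem 2]) *We have $\|v^{\pi^\star}-\check v\|_\infty\le L^2\epsilon$ and $\|v^{\pi^\star}-v^{\check\pi}\|_\infty\le2L^2\epsilon$.*

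**Proof** Take $x=\check v$ in Lemma 3 and apply Lemma 1. □

### 3.2 Finite-Horizon

Samples with label $(h,s,a)$ and the polluted model are defined in the same way from $\bar\pi_h$, $r_h$ and $P_h$, with $c_\pi:=\min_{h,s,a}\bar\pi_{hsa}>0$. Terminal rewards involve no action, so $\check r_H=r_H$. For $x\in[0,L_{t+1}]^S$, every $Q_{tsj}(x)$ lies in $[0,L_t]$, and the proof of Lemma 3 gives

$$
|\check Q_{tsa}(x)-Q_{tsa}(x)|\le L_t\epsilon. \tag{3}
$$

**Theorem 5** ([10, Theorem 4]) *With $m:=H-h$,*

$$
\|v_h^{\pi^\star}-\check v_h\|_\infty\le\tfrac12m(m+3)\epsilon,\qquad
\|v_h^{\pi^\star}-v_h^{\check\pi}\|_\infty\le m(m+3)\epsilon .
$$

**Proof** By (3), Lemma 2 applies with $b_H=0$ and $b_t=L_t\epsilon$ for $t<H$. Finally, $\sum_{t=h}^{H-1}L_t=2+\dots+(m+1)=m(m+3)/2$. □

## 4 Finite-Sample Analysis

We use Hoeffding's inequality [6] in the following form. An average of $n$ independent random variables in $[0,\ell]$ exceeds its mean by more than $\ell\tau$ with probability at most $\exp(-2n\tau^2)$. The same bound holds for deviations below the mean.

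### 4.1 Infinite-Horizon

Following [10, Sect. 4.1], samples are drawn independently for each label. Thus all samples are independent, and each label has a given number of them, at least $N_{\rm spl}$. The fitted model $(\hat P,\hat r)$ consists of the empirical next-state frequencies and the average rewards. Let $\hat\pi$ be any optimal policy of this model, and let $\hat v\in[0,L]^S$ be its value there. Put

$$
\tau:=\sqrt{\frac{\log(2|S||A|/\delta)}{2N_{\rm spl}}},\qquad b:=L(\epsilon+\tau).
$$

The next lemma shows that $\hat v$, although it depends on the data, obeys the same deviation bound as a fixed vector.

**Lemma 6** *With probability at least $1-\delta$, we have $|\hat Q_{sa}(\hat v)-Q_{sa}(\hat v)|\le b$ for all $s,a$.*

**Proof** Fix $(s,a)$ and write $D(x):=\hat Q_{sa}(x)-Q_{sa}(x)$. For a fixed $x\in[0,L]^S$, the backup $\hat Q_{sa}(x)$ is an average of independent copies of $R+\gamma x_{s'}\in[0,L]$. Its mean $\check Q_{sa}(x)$ is within $L\epsilon$ of $Q_{sa}(x)$ by Lemma 3. Hoeffding's inequality gives

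$$
\mathbb P(D(x)>b)\le p,\qquad \mathbb P(D(x)<-b)\le p,\qquad p:=\frac{\delta}{2|S||A|}. \tag{4}
$$

In the fitted model, overwrite $(\hat r_{sa},\hat P_{sa\cdot})$ with $(r_{sa}+b,\,P_{sa\cdot})$. Let $T'$ be the optimality operator of the new model and $w\ge0$ its fixed point. Then $w$ is independent of the samples with label $(s,a)$. Moreover, $T'x$ is obtained from $\hat Tx$ by subtracting $D(x)-b$ from one term in one maximum.

Suppose that $D(\hat v)>b$. Then $T'\hat v\le\hat T\hat v=\hat v$, so $w\le\hat v$ by (2). If $D(w)\le b$, then likewise $\hat Tw\le T'w=w$, so $\hat v\le w$. This forces $w=\hat v$, contradicting $D(w)\le b<D(\hat v)$. Therefore

$$
D(\hat v)>b\quad\Longrightarrow\quad w\in[0,L]^S\ \text{ and }\ D(w)>b .
$$

Conditioning on $w$ and applying (4), we obtain $\mathbb P(D(\hat v)>b)\le p$.

For the lower tail, overwrite the reward with $r_{sa}-b$ instead, so that $w\le L$. With the inequalities reversed, the same argument shows that $D(\hat v)<-b$ implies $0\le\hat v\le w$ and $D(w)<-b$. Hence $\mathbb P(D(\hat v)<-b)\le p$. A union bound over the two tails and all labels finishes the proof. □

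**Theorem 7** *With probability at least $1-\delta$, both*

$$
\|v^{\pi^\star}-\hat v\|_\infty\le L^2(\epsilon+\tau)\qquad\text{and}\qquad
\|v^{\pi^\star}-v^{\hat\pi}\|_\infty\le2L^2(\epsilon+\tau)
$$

*hold. Moreover, $L^2(\epsilon+\tau)\le B$, so [10, Theorem 6] follows.*

**Proof** Lemmas 6 and 1 give the two bounds. For the last claim, write $L^2\tau=L\tau+\gamma L^2\tau$ and note that both square roots in (1) are at least $\tau$. □

**Remark 1** In (1), $N_{\rm nb}$ is the largest support size of a row of $\check P$. The support of $\check P_{sa\cdot}$ is the union of the supports of all $P_{sj\cdot}$ with $\eta_{sja}>0$. Arbitrarily weak noise can therefore multiply $N_{\rm nb}$ by as much as $|A|$. Theorem 7 is unaffected by this.

### 4.2 Finite-Horizon

The sampling model is the same, with labels $(h,s,a)$. Each terminal reward $r_{Hs}$ is either known or estimated by averaging at least $N_{\rm spl}$ further independent observations in $[0,1]$ with that mean. Put

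$$
\tau_H:=\sqrt{\frac{\log(4H|S||A|/\delta)}{2N_{\rm spl}}}.
$$

**Theorem 8** *With probability at least $1-\delta$, for all $h$ and with $m:=H-h$,*

$$
\|v_h^{\pi^\star}-\hat v_h\|_\infty\le E_h:=\frac{m(m+3)}2\,\epsilon+\frac{(m+1)(m+2)}2\,\tau_H,
\qquad
\|v_h^{\pi^\star}-v_h^{\hat\pi}\|_\infty\le2E_h .
$$

*In particular, [10, Theorem 8] holds.*

**Proof** The vector $\hat v_{t+1}\in[0,L_{t+1}]^S$ is computed from later steps, so it is independent of the samples at step $t$. Conditionally on it, $\hat Q_{tsa}(\hat v_{t+1})$ is an average of independent variables in $[0,L_t]$ with mean $\check Q_{tsa}(\hat v_{t+1})$. By (3) and Hoeffding's inequality, each of the inequalities

$$
|\hat Q_{tsa}(\hat v_{t+1})-Q_{tsa}(\hat v_{t+1})|\le L_t(\epsilon+\tau_H),\qquad |\hat r_{Hs}-r_{Hs}|\le\tau_H
$$

fails with probability at most $\delta/(2H|S||A|)$. There are $H|S||A|+|S|\le2H|S||A|$ of them. When they all hold, Lemma 2 gives both bounds, since

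$$
\sum_{t=h}^{H-1}L_t(\epsilon+\tau_H)+\tau_H=\frac{m(m+3)}2(\epsilon+\tau_H)+\tau_H=E_h .
$$

The bounds in [10, Theorem 8] are $B_h$ and $2B_h$, with probabilities at least $1-\delta$ and $1-2\delta$, where

$$
B_h:=\frac{(m+1)(m+3)}2\,\epsilon+(H+1)\sqrt{\frac{\log(8H|S||A|/\delta)}{2N_{\rm spl}}}
+\frac{m(m+1)}2\sqrt{\frac{N_{\rm nb}\log2+\log(4H|S||A|/\delta)}{2N_{\rm spl}}}.
$$

Both square roots are at least $\tau_H$, whether $N_{\rm nb}$ is computed from the true or the polluted transitions. Since $(m+1)(m+2)/2=(m+1)+m(m+1)/2$ and $m\le H$, we get $E_h\le B_h$. □

## 5 Conclusion and Discussion

The bounds of [10] come from a scalar fact. Action noise shifts the mean of a sampled backup by at most $L\epsilon$, and sampling adds at most $L\tau$ with high probability. The comparison principle transfers this estimate to the learned value function and then turns it into both value bounds.

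Our proof uses independence between labels. This belongs to the sampling model of [10], although the argument there needs only independence within each label. Under that weaker assumption, the counting argument of [7, 10] can take the place of Lemma 6. Let $\alpha$ and $\beta$ be the two square roots in (1). Apply Hoeffding's inequality to the rewards and, on one side, to the indicator of each subset of the support of each $\check P_{sa\cdot}$. With probability at least $1-\delta$, every $\hat r_{sa}$ is then within $\alpha$ of $\check r_{sa}$, and every $\hat P_{sa\cdot}$ is within total variation distance $\beta$ of $\check P_{sa\cdot}$. By Lemma 3, Lemma 1 applies with $b=L\epsilon+\alpha+\gamma L\beta$ and returns exactly $B$.

We have kept the horizon dependence of [10]. For correctly recorded actions, variance arguments reduce the factor $L^2$ in the statistical term to $L^{3/2}$ [1, 9, 14], at the cost of longer proofs.
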